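# Optimistic Online Convex Optimization in Nonsmooth Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic online convex optimization in $\mathbb R^d$ when neither the real losses nor their estimates are smooth, and the player makes a constant number of subgradient queries per round. Let $T$ be the number of rounds, $P_T$ the path length of the reference strategies, and $V_T$ the subgradient variation. With one query to the estimated loss and two to the real loss, a deterministic algorithm that knows none of these quantities has dynamic regret
$$O\Big(\sqrt{(1+P_T)(d+V_T)}+P_T\sqrt{(d+\ln T)\ln T}\Big).$$
Its static regret $O(\sqrt{d+V_T})$ is free of $T$ and minimax optimal up to an absolute constant. The dynamic bound is optimal up to the logarithms in its last term, and no deterministic player can avoid some power of $\ln T$. The second query to the real loss is essential for deterministic players. Without it, their minimax regret is $\widetilde\Theta\big(\sqrt{dV_T}+\sqrt{P_T}\,(dV_TT)^{1/4}+\sqrt d\,(1+P_T)\big)$, which is polynomial in $T$.

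## 1 Introduction

We consider Online Convex Optimization (OCO) with predictions, on a compact convex set $C\subset\mathbb R^d$ of diameter at most $\rho$. In round $t$, the player may first query an oracle $\widehat\varphi_t'$ for an estimated convex loss $\widehat\varphi_t$. It then plays $x_t\in C$, pays $\varphi_t(x_t)$, and may query an oracle $\varphi_t'$ for the real convex loss $\varphi_t$. An oracle is a fixed selection of subgradients on $C$, each of norm at most $\varrho$. Oracle answers are the only feedback. Performance against reference strategies $z_t\in C$ is measured by the dynamic regret (Zinkevich, 2003),
$$\operatorname{regret}(z_1,\dots,z_T)=\sum_{t=1}^T\varphi_t(x_t)-\sum_{t=1}^T\varphi_t(z_t).$$
The two characteristic terms are the path length and the subgradient variation,
$$P_T=\sum_{t=2}^T\|z_t-z_{t-1}\|,\qquad V_T=\sum_{t=1}^T\sup_{x\in C}\|\varphi_t'(x)-\widehat\varphi_t'(x)\|^2 .$$
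The choice $\widehat\varphi_t=\varphi_{t-1}$ gives the gradient variation of Chiang et al. (2012).

We assume $\rho=\varrho=1$, $0\in C$ and $T\ge2$. In general units, a bound $R(P_T,V_T)$ becomes $\rho\varrho\,R(P_T/\rho,V_T/\varrho^2)$. Unless stated otherwise, $O$, $\Omega$ and $\lesssim$ hide only absolute constants. We write $s_\pm=\max\{\pm s,0\}$.

Ader (Zhang et al., 2018) attains the worst-case optimal rate $O(\sqrt{(1+P_T)T})$. Optimistic methods (Chiang et al., 2012; Rakhlin and Sridharan, 2013) aim to replace $T$ by the prediction error. For $L$-smooth losses, Zhao et al. (2020, 2024) obtain $\sqrt{(1+P_T)V_T}+L(1+P_T)$, up to iterated logarithms. Meng and Liu (2022) seek bounds with no dependence on $T$ at all, and with no smoothness restriction on the adversary. To this end they assume that the estimated loss is smooth. Their bound contains an additional movement term $D_T$, which can grow even under perfect prediction.

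Smoothness enters these analyses for one reason. The prediction is a subgradient at a provisional point, and using it moves the player to another point. A nonsmooth loss may have an unrelated subgradient there. Yang et al. (2011) observed that an $O(1+\sqrt{V_T})$ bound for nonsmooth losses would contradict the lower bounds of first-order optimization, and smoothness continues to be described as necessary (Yu and Zhao, 2026). That argument requires the dimension to grow with $T$. It leaves open what can be achieved in a given dimension.

This article answers that question as follows.

- With one query to $\widehat\varphi_t$ and two to $\varphi_t$, the optimal term $\sqrt{(1+P_T)V_T}$ is attainable without smoothness. It carries no factor of $d$ or $\ln T$, and the algorithm needs no knowledge of $T$, $P_T$ or $V_T$ (Theorem 1).
- The price of nonsmoothness is additive. It is $\Theta(\sqrt d)$ for static regret and $\widetilde\Theta(\sqrt d\,(1+P_T))$ for dynamic regret (Theorems 1 and 3). In the dynamic case, deterministic players must pay a power of $\ln T$ (Theorem 4).
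- With only one query to $\varphi_t$, the deterministic minimax rate changes polynomially. We determine it up to a logarithm (Theorems 2 and 5).

For example, take $d=18$ and $P_T,V_T\le1$. Optimistic Greedy Projection, the base algorithm of Meng and Liu (2022), queries each oracle once per round. Every deterministic player with that feedback can be forced to have regret $\Omega(T^{1/4})$. One more query to the real loss reduces this to $O(\ln T)$.

## 2 Optimistic Algorithms

In this section we construct the algorithm and state its one-round guarantee. All proofs are in the appendices.

The idea is that a jump between two subgradients of the same loss certifies that the loss lies above its tangent plane. We use a potential for which this gain pays for the instability caused by the jump.

### 2.1 Hinge Surrogates

**Lemma 1.** *Let $x,y\in C$, $g=\varphi'(x)$, $k\in\mathbb R^d$ and $\alpha\in[0,1]$. Put $h(u)=\langle g,u-y\rangle+\alpha\langle k,u-y\rangle_-$. Then, for all $u\in C$,*
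$$\varphi(x)-\varphi(u)\le\langle g,x-y\rangle-h(u)+\alpha\,\|g-\varphi'(y)-k\|.$$

**Remark.** The hinge retains part of the linearization error. Yan et al. (2024) exploit that error for smooth losses, where it dominates a squared difference of gradients.

### 2.2 Perturbed Potentials

For a continuous convex $W:C\to\mathbb R$, a step size $\eta>0$ and $Z\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, define
$$F_{\eta,\Sigma}(W)=\mathbb E\min_{u\in C}\Big\{W(u)+\frac{\|u\|^2}{2\eta}-\langle Z,u\rangle\Big\}.$$
Let $U=U(Z)$ be the minimizer, and write $\delta(f)=F_{\eta,\Sigma}(W+f)-F_{\eta,\Sigma}(W)$.

The functional $F$ is concave in $W$. Since the minimum is concave in $Z$, it is also nonincreasing in $\Sigma$ for the Loewner order. By strong convexity, $U(\cdot)$ is monotone and $\eta$-Lipschitz. The map $v\mapsto F_{\eta,\Sigma}(W+\langle v,\cdot\rangle)$ has gradient $\mathbb E\,U(Z-v)\in C$, and hence
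$$\delta(\langle v,\cdot-y\rangle)\ge\langle v,\mathbb EU-y\rangle-\tfrac\eta2\|v\|^2. \tag{1}$$

The next lemma takes the place of smoothness. It bounds instability in the direction $k$ by the spread of $U$ in that direction.

**Lemma 2.** *Let $0<\|k\|\le2$, $X(u)=\langle k,u-y\rangle$, $\tau=\sqrt{k^\top\Sigma^{-1}k}$ and $\tau\le\theta\le1$. If $f:\mathbb R\to\mathbb R$ is convex and $a$-Lipschitz, then*
$$\delta(f\circ X)\ge\mathbb Ef(X(U))-16a^2\mathrm e^{a}\Big(\theta\,\mathbb E|X(U)|+\eta\,\mathrm e^{-\theta^2/(2\tau^2)}\Big).$$

**Remark.** The potential comes from Follow the Perturbed Leader (Kalai and Vempala, 2005; Abernethy et al., 2014). Multiplicative stability under shifts of the noise is used by Abernethy et al. (2019) for small-loss bounds.

### 2.3 Optimistic Perturbed Work Function

Let $\kappa\in(0,1]$ be the absolute constant of Lemma 3 below. The Optimistic Perturbed Work Function algorithm (OPW) has an integer parameter $n\ge0$ and a real parameter $\Lambda\ge0$. Set
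$$A=2^n\sqrt d,\qquad\lambda=\kappa/A,\qquad\eta_j=2^j/A\quad(j=0,\dots,n),$$
$$\Lambda_t=\Lambda+32\kappa^{-2}\ln(t+1),\qquad R_t=\sqrt{\Lambda_t}\,\big(\sqrt d+2\sqrt{\ln(t\Lambda_t)}\big).$$
Expert $j$ keeps a convex function $W_t^j$, and all experts share a covariance $\Sigma_t$. Initially $W_1^j=0$ and $\Sigma_1=4\kappa^{-2}I$. Define
$$\Psi_t(v)=-\frac1\lambda\ln\sum_{j=0}^n2^{-j-1}\exp\Big(-\lambda F_{\eta_j,\Sigma_t}\big(W_t^j+\langle v,\cdot\rangle\big)\Big).$$
This function is concave. Its gradient is an average of points of $C$, so it lies in $C$.

**Algorithm 1 (OPW, round $t$).**

1. Set $\widetilde x_t=\nabla\Psi_t(0)$ and query $m_t=\widehat\varphi_t'(\widetilde x_t)$.
2. Play $x_t=\nabla\Psi_t(3m_t)$ and query $g_t=\varphi_t'(x_t)$.
3. Set $k_t=g_t-m_t-e_t$ and $\tau_t=\sqrt{k_t^\top\Sigma_t^{-1}k_t}$, with $e_t$ and $\alpha_t$ given by the mode.
   - *Two-query mode:* $e_t=\varphi_t'(\widetilde x_t)-m_t$ and $\alpha_t=1$.
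   - *One-query mode,* used only with $n=0$: $e_t=0$ and $\alpha_t=\min\{1,2\tau_t\sqrt{\ln(t+1)}/\kappa\}$.
4. With $h_t(u)=\langle g_t,u-\widetilde x_t\rangle+\alpha_t\langle k_t,u-\widetilde x_t\rangle_-$, update
$$W_{t+1}^j(u)=\min_{v\in C}\Big\{W_t^j(v)+h_t(v)+(\eta_j^{-1}+R_t)\|u-v\|\Big\}+5\eta_j\|e_t\|^2.$$
5. Form $\Sigma_{t+1}$ from $\Sigma_t+k_tk_t^\top$ by lowering every eigenvalue above $\Lambda_t$ to $\Lambda_t$.

The modes are named for the number of queries to the real loss. In both, each $W_t^j$ is convex and continuous, $\|e_t\|,\|k_t\|\le2$, and $4\kappa^{-2}I\preceq\Sigma_t\preceq\Lambda_tI$. In particular, $\tau_t\le\kappa$.

**Lemma 3.** *There is an absolute constant $\kappa\in(0,1]$ such that, in either mode,*
$$\langle g_t,x_t-\widetilde x_t\rangle\le\Psi_{t+1}(0)-\Psi_t(0)+O\Big(\lambda\|e_t\|^2+d^{-1/2}\mathrm e^{-\kappa^2/(2\tau_t^2)}+t^{-2}\Big).$$
*The exponential is read as $0$ when $\tau_t=0$.*

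**Remark.** The usual term $\eta\|k_t\|^2$ is absent. The functions $W_t^j$ are work functions. Averaging the minimizers of randomly tilted work functions is the Steiner point idea from convex body chasing (Argue et al., 2020; Sellke, 2020). Correction terms in the experts' losses are also used by Zhao et al. (2024).

## 3 Dynamic Regret

In this section we sum Lemma 3 and tune the algorithm, in three steps. The first two apply to both modes.

### Step 1: Control of the covariance

Call round $t$ *novel* if $\tau_t^2>8/\Lambda_t$. In all other rounds, the exponential in Lemma 3 is at most $t^{-2}$. Each novel round adds noise in a direction where there was little, so the total effect of these rounds is bounded.

**Lemma 4.** *Summing over the novel rounds $t\le T$, we have $\sum\tau_t^4\le4d$ and $\sum\tau_t^2\le6d\ln\Lambda_T$.*

**Remark.** Without the cap $\Lambda_t$, these are elliptical potential inequalities (Carpentier et al., 2020). Growth of the covariance removes $T$ from the static regret. The cap keeps the coefficient of $P_T$ small.

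### Step 2: Comparison with each expert

**Lemma 5.** *For all $z_1,\dots,z_T\in C$ and $j\in\{0,\dots,n\}$, OPW satisfies*
$$\sum_{t=1}^T\Big(\langle g_t,x_t-\widetilde x_t\rangle-h_t(z_t)\Big)\lesssim(j+1)A+\frac{1+P_T}{\eta_j}+\eta_j\sum_{t=1}^T\|e_t\|^2+R_TP_T.$$

The grid of step sizes and the nonuniform prior follow Ader. The experts share the same oracle answers, so their number does not affect the query count.

### Step 3: Adaptive trick

Following Meng and Liu (2022), we restart according to the observed prediction error.

**Algorithm 2.** For $n=0,1,2,\dots$, run a fresh copy of OPW in two-query mode, with parameters $n$ and $\Lambda=0$. End stage $n$ as soon as the sum of $\|e_t\|^2$ within it exceeds $4^nd$.

**Theorem 1.** *Algorithm 2 makes one query to the estimated loss and two to the real loss per round. Simultaneously for all $T$ and all reference strategies,*
$$\operatorname{regret}(z_1,\dots,z_T)\lesssim\sqrt{(1+P_T)(d+V_T)}+P_T\sqrt{(d+\ln T)\ln T}.$$
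*In particular, its static regret is $O(\sqrt{d+V_T})$.*

**Remark.** The proof allows $m_t$ to be any vector in the unit ball, with $V_T$ replaced by $\sum_t\|\varphi_t'(\widetilde x_t)-m_t\|^2$. It is therefore enough to predict the subgradient at one point that is announced in advance.

## 4 Dynamic Regret with One Real Subgradient

With a single query to $\varphi_t$, the player cannot separate prediction error from a jump of the subgradient. The last term of Lemma 1 no longer vanishes. The one-query mode reduces this term by giving the hinge a small weight, and it compensates with more noise.

**Theorem 2.** *Given $T$, $P$ and $V$, run OPW in one-query mode with $\Lambda=\min\{T,\sqrt{VT}/(P\sqrt d)\}$, or with $\Lambda=T$ if $P=0$. Whenever $P_T\le P$ and $V_T\le V$,*
$$\operatorname{regret}(z_1,\dots,z_T)\lesssim\Big(\sqrt{dV}+\sqrt P\,(dVT)^{1/4}+\sqrt d\,(1+P)\Big)\ln T.$$

## 5 Dynamic Regret Lower Bounds

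In this section the player makes at most $q\ge1$ queries per round in total, and may know $T$, $P$ and $V$.

**Theorem 3.** *Let $C$ be the ball of diameter $1$, and assume $d\ge4q$, $V\le T$ and $1+P\le T/d$. For every player, possibly randomized, there is an instance with $P_T\le P$ and $V_T\le V$ whose expected regret is*
$$\Omega\Big(\sqrt{(1+P)V}+\sqrt d\,(1+P)/q\Big).$$

**Remark.** The instances are the classical ones of Zhang et al. (2018) and Nemirovski and Yudin (1983). Together with Theorem 1, they show that the minimax static regret with three queries is $\Theta(\sqrt{d+V})$ for $12\le d\le T$ and $V\le T$. This also holds for the gradient variation, because for $P=0$ the two instances have gradient variation at most $4V$ and $0$.

The next theorem shows that $T$ cannot be removed from the dynamic bound, even under perfect prediction.

**Theorem 4.** *Fix $q$ and let $C=[0,1]$. For all sufficiently large $T$ and every deterministic player, there is an instance with $V_T=0$ and $P_T\le1$ whose regret is $\Omega\big((\ln T/\ln\ln T)^{2^{-q}}\big)$.*

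Finally, Theorem 2 is tight, and a constant number of further queries to the estimated loss cannot improve it.

**Theorem 5.** *Let $C$ be the ball of diameter $1$ and suppose $\nu=\lfloor d/6\rfloor\ge q+1$. Assume $1+P\le T/d$ and $V\le\min\{T/d,\,T^{1-1/\nu}\}$. For every deterministic player that queries each real loss at most once, there is an instance with $P_T\le P$ and $V_T\le V$ whose regret is*
$$\Omega\Big(q^{-1}\big(\sqrt{dV}+\sqrt P\,(dVT)^{1/4}+\sqrt d\,(1+P)\big)\Big).$$

**Remark.** At $V=T/d$, the expression has already reached Ader's rate $\sqrt{(1+P)T}$. The other restriction on $V$ costs only a constant factor when $d\ge\ln T$.

## 6 Comparisons

The table omits constants, and iterated logarithms in the third row.

| Result | Smoothness | Queries per round | Dynamic regret |
|---|---|---|---|
| Zhang et al. (2018) | none | $1$ | $\sqrt{(1+P_T)T}$ |
| Meng and Liu (2022) | $\widehat\varphi_t$ | $O(\ln T)$ | $\sqrt{(1+P_T)(1+V_T+D_T)}$ |
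| Zhao et al. (2024); Yu and Zhao (2026) | $\varphi_t$ | $1$ | $\sqrt{(1+P_T)(1+P_T+V_T)}$ |
| Theorem 1 | none | $1+2$ | $\sqrt{(1+P_T)(d+V_T)}+P_T\sqrt{(d+\ln T)\ln T}$ |
| Theorem 2 | none | $1+1$ | $\big(\sqrt{dV}+\sqrt P(dVT)^{1/4}+\sqrt d(1+P)\big)\ln T$ |

Up to logarithms, Theorem 1 is the smooth bound with $L$ replaced by $\varrho\sqrt d/\rho$. In the smooth gradient-variation setting, one query gives the same bound as the earlier multi-query method. For nonsmooth losses with general estimates, Theorems 1 and 5 separate one query from two by a power of $T$.

Some earlier optimistic bounds require no smoothness, including the $M_T$ bound of Meng and Liu (2022) and the bounds of Mhaisen and Iosifidis (2025). They measure the error against the subgradient at the point eventually played. For a prediction taken at the provisional point, this error can grow linearly in $T$ even when $\widehat\varphi_t=\varphi_t=|\cdot|$. Implicit updates (Campolongo and Orabona, 2021; Scroccaro et al., 2022) also handle nonsmooth losses, but they solve proximal problems with unrestricted access to the functions.

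The closest results on the dimension term concern online inverse optimization and its cutting-plane game. Cai et al. (2026) obtain a horizon-free $O(d)$ bound. Sakaue (2026a) and Gupta et al. (2026) obtain $O(\sqrt d)$, and Sakaue (2026b) proves related small-loss bounds. These results already give cumulative error $O(\sqrt d)$ for a single fixed loss. Theorem 1 allows the losses to change arbitrarily, requires neither a common minimizer nor a small comparator loss, and competes with moving reference strategies.

## 7 Conclusions and Future Work

For nonsmooth losses and a constant number of queries, we determined the minimax static regret of optimistic OCO up to constants, and the minimax dynamic regret up to logarithms. Two subgradients of the real loss make the cost of nonsmoothness additive. With one, deterministic players pay a power of $T$.

The exact power of $\ln T$ multiplying $P_T$ remains open. We also do not know whether randomization can circumvent Theorems 4 and 5, or whether Theorem 2 can be attained without knowing $P$ and $V$. Our results count oracle queries. OPW evaluates Gaussian expectations of convex programs exactly and has large constants, so an efficient version would be of interest.

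## A Proof of Lemma 1

Let $D=\varphi(u)-\varphi(x)-\langle g,u-x\rangle\ge0$. Two applications of convexity give
$$\varphi(u)\ge\varphi(y)+\langle\varphi'(y),u-y\rangle\ge\varphi(x)+\langle g,y-x\rangle+\langle\varphi'(y),u-y\rangle.$$
Hence $D\ge\langle g-\varphi'(y),u-y\rangle_-$. Since $\|u-y\|\le1$,
$$D\ge\alpha D\ge\alpha\langle k,u-y\rangle_--\alpha\|g-\varphi'(y)-k\|.$$
Rearranging proves the lemma. ∎

## B Proof of Lemma 2

Put $S=k^\top\Sigma^{-1}Z/\tau^2$ and $Z'=Z-Sk$. Then $S\sim\mathcal N(0,\tau^{-2})$. The variables $S$ and $Z'$ are uncorrelated and jointly Gaussian, hence independent. Condition on $Z'$ and define $\chi(s)=X(U(Z'+sk))$. This function is nondecreasing and $4\eta$-Lipschitz.

Let $U^f$ be the minimizer after $f\circ X$ is added. By the optimality condition, $U^f=U(Z-bk)$ for some $b\in\partial f(X(U^f))\subset[-a,a]$. Adding $f\circ X$ increases the minimum by at least
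$$f(X(U^f))\ge f(X(U))-a\big(\chi(S+a)-\chi(S-a)\big).$$
It remains to bound
$$\mathbb E[\chi(S+a)-\chi(S-a)]=\int\Pr(|S-s|\le a)\,\chi'(s)\,ds. \tag{2}$$
By symmetry of $S$,
$$\mathbb E|\chi(S)|\ge\tfrac12\mathbb E\big[\chi(|S|)-\chi(-|S|)\big]=\int\Pr(S>|s|)\,\chi'(s)\,ds. \tag{3}$$

Let $R=\theta/\tau^2$, and let $\phi$ be the standard normal density. If $|s|\le R$, the density of $S$ on $[s-a,s+a]$ is at most $\tau\phi(\tau s)\mathrm e^{\tau^2Ra}\le\tau\phi(\tau s)\mathrm e^a$. The Mills ratio bound gives $\phi(\tau s)\le(1+\tau|s|)\Pr(S>|s|)$. Thus
$$\Pr(|S-s|\le a)\le2a\mathrm e^a(\tau+\theta)\Pr(S>|s|).$$
By (3), the range $|s|\le R$ contributes at most $4a\mathrm e^a\theta\,\mathbb E|\chi(S)|$ to (2).

For the remaining range, the Chernoff bound with parameter $\theta$ gives
$$\int_{|s|>R}\Pr(|S-s|\le a)\,ds\le2a\Pr(|S|>R-a)\le4a\,\mathrm e^{-\theta(R-a)+\theta^2/(2\tau^2)}\le4a\mathrm e^a\mathrm e^{-\theta^2/(2\tau^2)}.$$
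Using $\chi'\le4\eta$ and averaging over $Z'$ completes the proof. ∎

## C Proof of Lemma 3

In this proof, implied constants do not depend on $\kappa$. Drop the index $t$ where possible. Write $y=\widetilde x_t$, $\ell_v=\langle v,\cdot-y\rangle$ and $X=\ell_k$. Let $U^j$ and $\delta_j$ be the objects of Section 2.2 for $(W^j,\eta_j,\Sigma)$. Define probabilities $p_j\propto2^{-j}\exp(-\lambda F_{\eta_j,\Sigma}(W^j))$, so that
$$\sum_jp_j\,\mathbb EU^j=y. \tag{4}$$
For a vector $(a_j)$, let $M[a_j]=-\lambda^{-1}\ln\sum_jp_j\mathrm e^{-\lambda a_j}$. This function is concave, nondecreasing in each coordinate, and commutes with adding a constant. Since $\mathrm e^{-s}\le1-s+s^2$ for $s\ge-1$,
$$M[a_j]\ge\sum_jp_ja_j-\lambda\sum_jp_ja_j^2\qquad\text{if all }\lambda a_j\ge-1. \tag{5}$$
We apply (5) only with $a_j=O(1)$. As $\lambda\le\kappa$, its condition holds for small $\kappa$. When $n=0$, we have $M[a_j]=a_0$ and the quadratic term can be omitted.

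**The optimistic step.** The function
$$B(v)=-M[\delta_j(\ell_v)]=\Psi_t(0)+\langle v,y\rangle-\Psi_t(v)$$
is convex, and $\nabla B(3m)=y-x$. Evaluate its tangent inequality at $v=-6e$ and $v=-6k$, and average. Since $g=m+e+k$, this gives
$$3\langle g,x-y\rangle\le-B(3m)+\tfrac12B(-6e)+\tfrac12B(-6k). \tag{6}$$

**The update.** The function $\|u\|^2/(2\eta_j)-\langle Z,u\rangle$ is $(\eta_j^{-1}+\|Z\|)$-Lipschitz on $C$. So the minimization over $v$ in step 4 lowers the perturbed minimum by at most $(\|Z\|-R_t)_+$. For $Z\sim\mathcal N(0,\Sigma_{t+1})$, Gaussian concentration gives
$$\Pr\big(\|Z\|>\sqrt{\Lambda_t}(\sqrt d+s)\big)\le\mathrm e^{-s^2/2}.$$
Integrating over $s\ge2\sqrt{\ln(t\Lambda_t)}\ge1$ yields $\mathbb E(\|Z\|-R_t)_+\le\sqrt{\Lambda_t}(t\Lambda_t)^{-2}\le t^{-2}$.

Moreover, $\Sigma_{t+1}\preceq\Sigma+kk^\top$. In expectation, adding $kk^\top$ to the covariance is the same as adding $\xi X$ to the objective, for an independent $\xi\sim\mathcal N(0,1)$. Therefore
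$$F_{\eta_j,\Sigma_{t+1}}(W_{t+1}^j)-F_{\eta_j,\Sigma}(W^j)\ge\mathbb E_\xi\,\delta_j(h+\xi X)+5\eta_j\|e\|^2-t^{-2}.$$
Now write
$$h+\xi X=\tfrac13\big(\ell_{3m}+\ell_{3e}+f_\xi\circ X\big),\qquad f_\xi(s)=3(1+\xi)s+3\alpha s_-.$$
Apply the concavity of $\delta_j$ and of $M$, and subtract (6). The terms $B(3m)$ cancel, leaving
$$3\big(\Psi_{t+1}(0)-\Psi_t(0)+t^{-2}-\langle g,x-y\rangle\big)\ge I_e+I_k, \tag{7}$$
where
$$I_e=M\big[\delta_j(\ell_{3e})+15\eta_j\|e\|^2\big]+\tfrac12M\big[\delta_j(\ell_{-6e})\big],$$
$$I_k=M\big[\mathbb E_\xi\delta_j(f_\xi\circ X)\big]+\tfrac12M\big[\delta_j(-6X)\big].$$

**The prediction error.** By (1), the two arguments in $I_e$ are at least
$$3\langle e,\mathbb EU^j-y\rangle+\tfrac{21}2\eta_j\|e\|^2\qquad\text{and}\qquad-6\langle e,\mathbb EU^j-y\rangle-18\eta_j\|e\|^2.$$
Both expressions are $O(\|e\|)$ in absolute value, since $\eta_j\le1$. Apply (5) to them. The linear terms average to zero by (4), and $21/2\ge18/2$. Hence $I_e\ge-O(\lambda\|e\|^2)$.

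**The jump.** If $k=0$, then $I_k=0$. Otherwise set
$$\theta=\alpha\kappa,\qquad b_j=\mathbb E|X(U^j)|\le2,\qquad\bar b=\sum_jp_jb_j,\qquad\beta=d^{-1/2}\mathrm e^{-\theta^2/(2\tau^2)}\le1.$$
In both modes, $\tau\le\theta\le1$ and $\eta_j\le d^{-1/2}$. The function $f_\xi$ is convex and $(6+3|\xi|)$-Lipschitz. Let $c=16\,\mathbb E[(6+3|\xi|)^2\mathrm e^{6+3|\xi|}]$, a finite absolute constant. By Lemma 2, the two arguments in $I_k$ are at least
$$3\mathbb EX(U^j)+3\alpha\,\mathbb E[X(U^j)_-]-c(\theta b_j+\beta)\qquad\text{and}\qquad-6\mathbb EX(U^j)-c(\theta b_j+\beta).$$
These expressions and their squares are $O(b_j+\beta)$ in absolute value. By (4), $\sum_jp_j\mathbb EX(U^j)=0$, and so $\sum_jp_j\mathbb E[X(U^j)_-]=\bar b/2$. Thus (5) gives
$$I_k\ge\Big(\tfrac32\alpha-O(\alpha\kappa)-O(\lambda)\mathbf 1_{n>0}\Big)\bar b-O(\beta).$$
If $n>0$, then $\alpha=1$ and $\lambda\le\kappa$. The coefficient of $\bar b$ is therefore nonnegative once $\kappa$ is a small enough absolute constant.

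Finally, the choice of $\alpha$ ensures $\beta\le d^{-1/2}\mathrm e^{-\kappa^2/(2\tau^2)}+t^{-2}$. Substituting the bounds on $I_e$ and $I_k$ into (7) proves the lemma. ∎

## D Proof of Lemma 4

Adding $k_tk_t^\top$ does not decrease any ordered eigenvalue, and it raises their sum by at most $4$. Since $\Sigma_t\preceq\Lambda_tI$, each ordered eigenvalue of $\Sigma_{t+1}$ is at least the corresponding one of $\Sigma_t$, and the cap removes a total of at most $4$. Hence $\operatorname{tr}\Sigma_t^{-1}$ is nonincreasing and $\det\Sigma_t$ is nondecreasing.

The cap raises the trace of the inverse by at most $4/\Lambda_t^2$ and lowers the log determinant by at most $4/\Lambda_t$. The rank-one update formulas, together with $\tau_t\le1$ and $\tau_t^2\le2\|\Sigma_t^{-1}k_t\|$, give
$$\operatorname{tr}\Sigma_t^{-1}-\operatorname{tr}\Sigma_{t+1}^{-1}\ge\frac{\|\Sigma_t^{-1}k_t\|^2}{1+\tau_t^2}-\frac4{\Lambda_t^2}\ge\frac{\tau_t^4}8-\frac4{\Lambda_t^2},$$
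$$\ln\det\Sigma_{t+1}-\ln\det\Sigma_t\ge\ln(1+\tau_t^2)-\frac4{\Lambda_t}.$$
In a novel round, the right sides are at least $\tau_t^4/16$ and $(\ln2-\frac12)\tau_t^2\ge\tau_t^2/6$. Sum over $t$, using $\operatorname{tr}\Sigma_1^{-1}\le d/4$, $\det\Sigma_1\ge1$ and $\det\Sigma_{T+1}\le\Lambda_T^d$. ∎

## E Proof of Lemma 5

In a novel round, $\mathrm e^{-\kappa^2/(2\tau_t^2)}\le4\tau_t^4/\kappa^4$. In any other round, it is at most $\mathrm e^{-\kappa^2\Lambda_t/16}\le t^{-2}$. Lemmas 3 and 4 therefore give
$$\sum_t\langle g_t,x_t-\widetilde x_t\rangle\le\Psi_{T+1}(0)-\Psi_1(0)+O\Big(\lambda\sum_t\|e_t\|^2+\sqrt d\Big).$$
For every $i$, we have $F_{\eta_i,\Sigma_1}(0)\ge-\frac12\eta_i\operatorname{tr}\Sigma_1\ge-2\kappa^{-2}\sqrt d$. The prior weights sum to less than $1$, so $\Psi_1(0)\ge-O(\sqrt d)$.

Keeping only expert $j$ and evaluating its objective at $z_T$ gives
$$\Psi_{T+1}(0)\le\frac{(j+1)\ln2}\lambda+\frac1{2\eta_j}+W_{T+1}^j(z_T).$$
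Put $z_{T+1}=z_T$. Taking $u=z_{t+1}$ and $v=z_t$ in step 4, and summing, yields
$$W_{T+1}^j(z_T)\le\sum_th_t(z_t)+(\eta_j^{-1}+R_T)P_T+5\eta_j\sum_t\|e_t\|^2.$$
Combine these inequalities, using $\sqrt d\le A$, $\lambda\le\eta_j$ and $1/\lambda\lesssim A$. ∎

## F Proof of Theorem 1

In two-query mode, $k_t=g_t-\varphi_t'(\widetilde x_t)$, so the last term of Lemma 1 vanishes. Consider stage $n$. Let $A_n=2^n\sqrt d$, and let $P^{(n)}$ be the path length within the stage. The sum of $\|e_t\|^2$ over the stage is at most $A_n^2+4\le5A_n^2$. By Lemmas 1 and 5, for each $j\le n$ the regret of the stage is
$$\lesssim2^jA_n+2^{-j}A_n(1+P^{(n)})+R_TP^{(n)}.$$
Choose $j=\min\{n,\lfloor\log_4(1+P^{(n)})\rfloor\}$. The first two terms are then
$$\lesssim A_n\sqrt{1+P^{(n)}}+\sqrt d\,(1+P^{(n)}).$$
Since $\sqrt d\le\min\{A_n,R_T\}$, the regret of the stage is $\lesssim A_n\sqrt{1+P_T}+R_TP^{(n)}$.

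Let $N$ be the last stage. If $N\ge1$, then stage $N-1$ was completed, so $A_N^2<4V_T$. In all cases, $\sum_{n\le N}A_n\le2A_N\lesssim\sqrt{d+V_T}$. Also $\sum_nP^{(n)}\le P_T$ and $R_T\lesssim\sqrt{(d+\ln T)\ln T}$. Summing over the stages proves the theorem. ∎

## G Proof of Theorem 2

Here $g_t-\varphi_t'(\widetilde x_t)-k_t=m_t-\varphi_t'(\widetilde x_t)$. Lemma 1, Lemma 5 with $j=n=0$, and the Cauchy–Schwarz inequality give
$$\operatorname{regret}\lesssim\sqrt d\,(1+P)+R_TP+\Big(V\sum_t\alpha_t^2\Big)^{1/2}.$$
Since $\Lambda\le T$, we have $R_T\lesssim\sqrt{d(1+\Lambda)}\ln T$.

If $V=0$, the last term vanishes. Otherwise $\Lambda>0$, and Lemma 4 gives $\sum_t\tau_t^2\le6d\ln\Lambda_T+8T/\Lambda$. As $\alpha_t^2\lesssim\tau_t^2\ln T$, the last term is $\lesssim(\sqrt{dV}+\sqrt{VT/\Lambda})\ln T$. The choice of $\Lambda$ ensures
$$P\sqrt{d\Lambda}\le\sqrt P\,(dVT)^{1/4},\qquad\sqrt{VT/\Lambda}\le\sqrt V+\sqrt P\,(dVT)^{1/4},$$
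which completes the proof. ∎

## H Proof of Theorem 3

Take $C$ centered at $0$. Use $N=\lfloor1+P\rfloor$ phases of $\lfloor T/N\rfloor\ge d$ rounds, and zero losses afterwards. The reference strategy is constant in each phase, so $P_T\le N-1\le P$. We give a random instance for each term. Averaging then yields a fixed instance.

**First term.** Let $\widehat\varphi_t=0$ and $\varphi_t(x)=\sqrt{V/T}\,s_tx(1)$, with independent uniform signs $s_t$. Then $V_T\le V$, and the player's expected loss is zero. By Khintchine's inequality, the best point in a phase has expected loss $-\Omega(\sqrt{V/N})$. The expected regret is $\Omega(\sqrt{NV})$.

**Second term.** In each phase, draw fresh uniform signs $s_1,\dots,s_d$ and use $\widehat\varphi_t=\varphi_t=\max_is_ix(i)$ with a common oracle. The minimum over $C$ is $-1/(2\sqrt d)$. The reference strategy is the minimizer.

At a query $x$, the oracle inspects the signs in order of decreasing $|x(i)|$, breaking ties by index. It stops at the first $i$ with $s_ix(i)\ge0$, which is a maximizing index, and returns the corresponding subgradient. If there is no such index, it has inspected every sign and uses the first maximizer.

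Each sign inspected for the first time stops the scan with probability at least $1/2$. A query therefore exposes at most two new signs in expectation. By Markov's inequality, with probability at least $1/2$ some sign is still unexposed after $\lfloor d/(4q)\rfloor$ rounds.

When some sign $s_i$ is unexposed at the time of play, the conditional expected loss is at least $\mathbb E[s_ix_t(i)]=0$. The regret in a round is never negative. So each of the first $\lfloor d/(4q)\rfloor$ rounds of the phase has expected regret at least $1/(4\sqrt d)$. The total is $\Omega(N\sqrt d/q)$. ∎

## I Proof of Theorem 4

Let $K\ge6$ be an integer, and put $J=K^{2^q}$ and $b=4KJ$. We use
$$\widehat\varphi_t(x)=\varphi_t(x)=\max\{a_t-x,\,(x-a_t)/J\}.$$
Both oracles answer $-1$ for $x<a_t$ and $1/J$ for $x\ge a_t$, so $V_T=0$.

The instance consists of episodes. An episode starts from a point $c\le1/2$, initially $0$, and uses a single reference strategy $z\in(c,1]$. Define $\pi(i)=c+\frac12b^{\,i-2J}$ for the levels $i=0,\dots,2J$.

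**Provisional rounds.** Start at level $l=0$, and simulate the player while $l<J$. Oracle answers are binary, so given the past there are at most $2^q-1$ points that the player could query in the next round. Hence one of the disjoint intervals
$$\big[\pi(l+K^i),\ \pi(l+K^{i+1})\big),\qquad0\le i<2^q,$$
contains none of them. Every $a_t$ in its closure produces the same answers and the same play.

Set $a_t=\pi(l+K^i)$ provisionally. Say that the round *covers* the levels $l+K^i+1,\dots,l+K^{i+1}$, and then increase $l$ by $K^i$. There are at most $J$ such rounds.

**Ending the episode.** If some round has $x_t-c>\frac b2(a_t-c)$, end the episode at the first such round, with $z=a_t$. The player's loss in that round is at least $(b/2-1)(z-c)/J\ge K(z-c)$.

Suppose there is no such round. Each round covers $K-1$ times as many levels as it advances. The total advance is at least $J$, and all covered levels lie in $\{1,\dots,2J\}$. So some level $l^*$ is covered by at least $(K-1)/2$ rounds.

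End the episode after the last round covering $l^*$, and discard the rest of the simulation. Set $z=\pi(l^*)$, and replace $a_t$ by $z$ in the covering rounds. The transcript is unchanged. The provisional level of each covering round was below $l^*$, so in that round $x_t-c\le(z-c)/2$. The player's total loss is therefore at least $(K-1)(z-c)/4$.

In both cases $c\le a_t\le z$ throughout the episode, so the reference strategy loses at most $z-c$ in total. The regret of the episode is at least $(K-5)(z-c)/4$.

**Concatenation.** Start the next episode from $c=z$, until $c>1/2$. Afterwards use zero losses and keep the reference strategy fixed. Then $P_T\le1$, and the regret is at least $(K-5)/8$.

Each episode advances $c$ by at least $\frac12b^{1-2J}$, so at most $Jb^{2J}$ rounds are used. This is at most $T$ when $J\le c_0\ln T/\ln\ln T$, for a small absolute constant $c_0$. Taking the largest such $K$ proves the theorem. ∎

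## J Proof of Theorem 5

By Theorem 3 we may assume $V>0$. Take $C$ centered at $0$. Choose $\nu$ planes and a subspace $H$ of dimension $4\nu$ in $\mathbb R^d$, all mutually orthogonal. Set
$$r=\sqrt{\frac{\nu V}{128T}}\le\frac14,\qquad N=\Big\lfloor\min\Big\{1+\frac P{2r},\frac T\nu\Big\}\Big\rfloor,\qquad l=\Big\lfloor\frac T{\nu N}\Big\rfloor.$$
There are $N$ phases, each devoting $l$ rounds to every plane. Any remaining rounds have zero losses. We first generate the oracle answers, and then construct losses consistent with them.

**The answers.** In a round devoted to plane $i$, let $S^i$ be the sum of the vectors $g_s$ from earlier rounds of the same phase and plane. Choose $a_t$ in that plane with $\|a_t\|=1/2$ and $a_t\perp S^i$. Both oracles answer $a_t$ at a point $v$ if $\langle a_t,v\rangle\ge0$, and $-a_t$ otherwise. Let $g_t\in\{\pm a_t\}$ be the answer to the real-loss query, or $a_t$ if there is none. At the end of the phase, $\|S^i\|=\sqrt l/2$.

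**A direction far from the queries.** Let $H_t\subset H$ be a $\nu$-dimensional subspace containing the $H$-components of $x_t$ and of all points queried in round $t$. For a uniformly random unit vector $w\in H$, let $\Delta_t=\operatorname{dist}(w,H_t)$. Then $\Delta_t^2$ has the $\mathrm{Beta}(3\nu/2,\nu/2)$ distribution, so
$$\mathbb E\,\Delta_t^{-2\nu}=\prod_{i=1}^\nu\frac{2\nu-i}{3\nu/2-i}\le2^\nu.$$
Fix $w$ with $\sum_t\Delta_t^{-2\nu}\le2^\nu T$. Using Hölder's inequality for the first bound, we get
$$\sum_t\Delta_t^{-2}\le2T,\qquad\max_t\Delta_t^{-2}\le2T^{1/\nu}. \tag{8}$$

**The reference strategies.** In each phase, with $S^i$ denoting the final sums, use
$$z=\frac w4-\frac r{\sqrt\nu}\sum_{i=1}^\nu\frac{S^i}{\|S^i\|}\in C.$$
Then $P_T\le2r(N-1)\le P$, and $|\langle g_t,z\rangle|\le r/(2\sqrt\nu)$.

**The losses.** Let $w_t^\perp$ be the component of $w$ orthogonal to $H_t$, and put $b_t=4r\,w_t^\perp/(\sqrt\nu\,\Delta_t^2)$. Then $\langle b_t,z\rangle=r/\sqrt\nu$, while $b_t$ is orthogonal to $x_t$ and to every point queried in round $t$. Since $\|b_t\|^2=V\Delta_t^{-2}/(8T)$, the bounds (8) give $\sum_t\|b_t\|^2\le V$ and $\|b_t\|\le1/2$. Define
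$$\varphi_t(v)=\max\{\langle g_t,v\rangle,\ \langle-g_t-b_t,v\rangle\},\qquad\widehat\varphi_t(v)=\varphi_t(v)+\langle b_t,v\rangle_+.$$
Both functions are convex and $1$-Lipschitz. Select their subgradients as follows.

- At a queried point with answer $g_t$, take $\varphi_t'=\widehat\varphi_t'=g_t$.
- At a queried point with answer $-g_t$, take $\varphi_t'=-g_t-b_t$ and $\widehat\varphi_t'=-g_t$. Only the estimated loss was queried at such a point.
- Elsewhere, take any $\varphi_t'(v)\in\partial\varphi_t(v)$ and $\widehat\varphi_t'(v)=\varphi_t'(v)+\mathbf 1_{\langle b_t,v\rangle>0}\,b_t$.

The first two choices are valid because $\langle b_t,v\rangle=0$ at queried points. These oracles reproduce the transcript, and $V_T\le\sum_t\|b_t\|^2\le V$.

**The regret.** We have $\varphi_t(x_t)=|\langle g_t,x_t\rangle|\ge0$. Since $2\langle g_t,z\rangle\ge-\langle b_t,z\rangle$, we also have $\varphi_t(z)=\langle g_t,z\rangle$. The reference strategy therefore has loss $-r\sqrt{\nu l}/2$ in each phase, and
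$$\operatorname{regret}\ge\tfrac12Nr\sqrt{\nu l}=\Omega\big(r\sqrt{NT}\big).$$
In particular, the regret is $\Omega(r\sqrt T)=\Omega(\sqrt{dV})$.

If $1+P/(2r)\le T/\nu$, the regret is also $\Omega(\sqrt{rPT})=\Omega(\sqrt P\,(dVT)^{1/4})$. Otherwise $T\ge2\nu$ implies $rT<\nu P$. Then $\sqrt{rPT}\le P\sqrt d$, so the middle term of the theorem is dominated by the last one.

Theorem 3 supplies an instance with regret $\Omega(\sqrt d\,(1+P)/q)$. Taking the worse of the two instances for the player completes the proof. ∎
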